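# What Nearest-Neighbor Relabeling Estimates: A Sharp Threshold for Gaussian Process Hyperparameters in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) fits the hyperparameters of a Gaussian process (GP) to adaptively chosen data. To remove the bias this might cause, Ha et al. draw $M$ uniform points, give each the label of its nearest observation, and maximize the likelihood of this synthetic sample. We determine what the procedure estimates for Matérn kernels of smoothness $\nu$ in dimension $d$. For designs independent of the noise, the answer is governed by $c=\lim M\sum_iV_i^2$, where the $V_i$ are the Voronoi volumes of the observations. If $c>2\nu/d$, the fitted amplitude grows like $M^{2\nu/d}$, and this threshold is sharp for all $\nu$ and $d$. When $(\nu-1)(d-2)<2$, we also find the exact limit below the threshold: the microergodic parameter is inflated by $(1-cd/2\nu)^{-1}$. For such $\nu$ and $d$, multiplying the noise variance by $1+c$ restores consistency. The threshold carries over to adaptive no-regret runs. In particular, for the Matérn 5/2 kernel with $d\le4$ and two synthetic points per observation, alternating random and GP-UCB queries gives almost surely inconsistent estimates.

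## 1 Introduction

BO chooses where to evaluate an unknown function by consulting a surrogate, usually a GP. Classical guarantees [2] take the kernel as given, while implementations refit it as data arrive.

Ha et al. [1] proposed an unusual way to do the refitting. They add random queries to the run, and they replace the observed sample by uniformly drawn points whose labels are copied from the nearest observations. They prove consistency under structural assumptions on the training loss, and apply the method to the GP marginal likelihood.

We ask what the maximizer of this relabeled likelihood actually converges to. Copying a label changes its signal very little, but it also copies its noise. The synthetic errors are therefore correlated within each Voronoi cell, and the likelihood may read this correlation as roughness of the objective. The cells shrink as data accumulate, yet we show that their effect persists. Our contributions are:

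- We prove a sharp threshold at which the fitted amplitude becomes so large that the GP fits the copied noise. It concerns the global maximizer, with no upper bound on the amplitude.
- We compute the exact asymptotic bias below the threshold, and give a correction that depends only on the query locations.
- We extend the threshold to adaptive runs, and deduce that the estimator is inconsistent inside GP-UCB.

## 2 Related Work

Bull [3] and Berkenkamp et al. [4] handle unknown hyperparameters by constraining or adjusting the estimates. Recently, Wang [5] proved that GP-UCB with ordinary maximum likelihood over a compact Matérn family is no-regret. These works do not analyze relabeled samples.

On a bounded domain with $d\le3$, only a microergodic combination of the Matérn variance and lengthscale can be estimated [6]. Maximum likelihood with independent noise is studied by Chen et al. [7] and Tang et al. [8], and an efficiency theory appears in [9]. There the noise model is correct. Here it is wrong in a way that depends on the geometry of two point sets.

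The closest precedent is smoothing with correlated errors. Hart [10] showed that positive correlation can make cross-validation interpolate. Krivobokova and Kauermann [11] found that likelihood-based spline smoothing tolerates moderate unmodeled correlation, and Sollich [12] studied evidence maximization under model mismatch. Our results locate exactly where this tolerance ends for relabeled Matérn data. To our knowledge, the threshold and the limit are new.

Our proofs borrow the equivalent kernel [13], the spectral bound on expected information gain [14], monotonicity of mean entropy [15], and the idea of screening in kriging [16].

## 3 Problem Statement

Let $\mathcal X=[0,1]^d$, fix $\nu>0$, and put
$$p=2\nu+d,\qquad \kappa=2\nu/d .$$
The Matérn kernel with parameter $\theta=(a,\Lambda)$ is
$$k_\theta(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}\phi_\theta(\omega)\,d\omega,\qquad \phi_\theta(\omega)=a(1+|\Lambda\omega|^2)^{-p/2}.$$
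The amplitude $a$ ranges over $[0,\infty)$. The lengthscale matrix $\Lambda$ ranges over a compact set of positive diagonal matrices. The *microergodic parameter* is the function $m_\theta(\omega)=a|\Lambda\omega|^{-p}$ on the unit sphere $\mathbb S$. For an isotropic kernel, it is proportional to variance$/$lengthscale$^{2\nu}$.

The objective is $f\sim\mathcal{GP}(0,k_{\theta^*})$, with $\theta^*$ in the parameter set and $a^*>0$. We observe $y_i=f(x_i)+\zeta_i$ for $i\le n$, with i.i.d. noise $\zeta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Let $\pi(x)$ be the index of the query nearest to $x$, with ties going to the smallest index. Let $V_i$ be the volume of the cell $\{x\in\mathcal X:\pi(x)=i\}$.

Following [1], draw $z_1,\dots,z_M$ uniformly and independently of everything else, and set $Y_j=y_{\pi(z_j)}$. With $K_\theta=[k_\theta(z_j-z_l)]_{j,l}$, let $\hat\theta=(\hat a,\hat\Lambda)$ be any measurable minimizer of
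$$\mathcal L(\theta)=\log\det(K_\theta+\tau_M^2I)+Y^\top(K_\theta+\tau_M^2I)^{-1}Y. \tag{1}$$
The original method has $\tau_M=\sigma$. We allow any random $\tau_M>0$ that converges in probability to a constant $\tau>0$.

## 4 Issues in Estimating GP Hyperparameters from Relabeled Data

### 4.1 Shared Noise

Two uniform points receive the same label with probability $\sum_iV_i^2$. A synthetic point therefore shares its noise with about
$$c_M=M\sum_{i=1}^nV_i^2\ \ge\ M/n \tag{2}$$
others. The method of [1] requires $M\ge n$, so $c_M\ge1$. Averages of synthetic errors over many cells have about $1+c_M$ times the variance they would have under independence. If $c_M\to c$, the ratio of effective to assumed noise variance tends to
$$S=(1+c)\sigma^2/\tau^2 .$$

### 4.2 Competition with the Complexity Penalty

This subsection is heuristic. Take $\tau=1$ and treat frequencies as independent. Frequency $\omega$ then contributes $\log(1+M\phi_\theta)+(S+M\phi_{\theta^*})/(1+M\phi_\theta)$ to the loss. Subtracting $S$ and integrating gives approximately $M^{d/p}\Psi(\theta)$, where
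$$\Psi(\theta)=J\int_{\mathbb S}m_\theta^{d/p}\Big(1+\kappa-S+\frac{m_{\theta^*}}{m_\theta}\Big),\qquad J=(2\pi)^{-d}\int_0^\infty\frac{r^{d-1}}{1+r^p}\,dr. \tag{3}$$
Each effective degree of freedom costs $1+\kappa$ in the determinant and gains $S$ by fitting noise. This suggests a transition at $S=1+\kappa$.

The approximation fails when $a\asymp M^\kappa$, where the GP resolves individual synthetic points and a lower minimum might appear. The main technical work is to exclude such a minimum for every $S<1+\kappa$.

## 5 Consistent GP Hyperparameter Estimation from Relabeled Data

The calculation suggests making $S=1$:

1. Compute $c_M$ from the query locations using (2).
2. Draw and label the synthetic points as before.
3. Minimize (1) with $\tau_M^2=(1+c_M)\sigma^2$.

Any consistent estimate can replace $\sigma^2$. The enlarged variance is used only for fitting, and predictions use the real observations with variance $\sigma^2$.

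## 6 Theoretical Analysis

Limits are taken as $M\to\infty$. Proofs are in Appendix B.

**Assumption 6.1.** The noise is independent of $(f,x_1,\dots,x_n)$. For some fixed $c_0>0$, a prescribed set of at least $c_0M$ queries is i.i.d. uniform. Also, $c_M\to c\in[0,\infty)$ in probability.

**Assumption 6.2.** $(\nu-1)(d-2)<2$.

Under Assumption 6.1 the other queries may depend on $f$, so they may cluster at its maximizer. Assumption 6.2 makes the error from copying the *signal* negligible. It holds whenever $d\le2$ or $\nu\le1$, and for $\nu=5/2$ when $d\le3$.

We first locate the threshold.

**Theorem 6.3.** *Suppose Assumption 6.1 holds. For every $\nu$ and $d$:*

1. *If $S<1+\kappa$, then $\hat a=o_P(M^\kappa)$.*
2. *If $S>1+\kappa$, then both $\hat a/M^\kappa$ and $M^\kappa/\hat a$ are $O_P(1)$.*

Next we identify the limit.

**Theorem 6.4.** *Suppose Assumptions 6.1 and 6.2 hold. If $S<1+\kappa$, then in probability, uniformly on $\mathbb S$,*
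$$\frac{m_{\hat\theta}}{m_{\theta^*}}\longrightarrow\frac{\kappa}{1+\kappa-S}.$$
*If $S\ge1+\kappa$, then $\hat a\to\infty$ in probability.*

**Corollary 6.5.** *Under the same assumptions:*

1. *With $\tau_M=\sigma$, the inflation factor is $(1-cd/2\nu)^{-1}$ for $c<2\nu/d$ and is infinite otherwise. Thus $m_{\hat\theta}$ is consistent exactly when $c=0$, which is impossible if $M\ge n$.*
2. *The method of Section 5 estimates $m_{\theta^*}$ consistently for every $c$.*
3. *If $c>0$ and $\tau_M$ is fitted jointly with $\theta$, then $\tau_M$ and $m_{\hat\theta}$ cannot both be consistent.*

For random designs, $c$ is explicit. Let $v_d\ge1$ be the second moment of the volume of the typical cell in a unit-intensity Poisson–Voronoi tessellation.

**Proposition 6.6.** *If all $n$ queries are i.i.d. uniform, then $n\sum_iV_i^2\to v_d$ in probability.*

We now turn to RA-BO, the algorithm for which [1] states consistency. It queries a fresh uniform point at odd steps and follows an acquisition rule at even steps. Let $\hat\theta_t$ be computed from the first $t$ observations, with $\tau_M=\sigma$ and $M_t/t\to\rho\in(0,\infty)$. Write
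$$\mathrm{Reg}_t=\sum_{s\le t,\ s\text{ even}}\big(\max f-f(x_s)\big).$$

**Theorem 6.7.** *For every $\nu$, every $d$ and every acquisition rule:*

1. *If $\rho\,d\,v_d<\nu$ and $\mathrm{Reg}_t=o_P(t)$, then $\hat a_t=o_P(t^\kappa)$.*
2. *If $\rho\,d\,v_d>\nu$, then for every $\delta>0$ there is $\varepsilon>0$ such that*
$$\limsup_{t\to\infty}\ \Pr\big(\mathrm{Reg}_t\le\varepsilon t\ \text{ and }\ \hat a_t\le\varepsilon t^\kappa\big)\le\delta .$$
3. *Whenever $\hat a_t\ge\varepsilon t^\kappa$, the fitted posterior variance given the $t$ real observations is at least $\varepsilon/C$ on half of $\mathcal X$. Here $C$ does not depend on $t$ or $\varepsilon$.*

Above the threshold, no acquisition rule can give both sublinear regret and a consistent estimate. For GP-UCB we obtain an unconditional statement.

**Theorem 6.8.** *Suppose $\rho\,d\,v_d>\nu>d/2$. At each even step $t$, let $x_t$ maximize $\mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}$, formed from the posterior mean and standard deviation under $\hat\theta_{t-1}$. The weight $\beta_t\ge0$ may depend on the estimate, provided it is $O(\log t)$ uniformly for amplitudes in compact subsets of $(0,\infty)$.*

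*Then, almost surely, no compact subset of $(0,\infty)$ contains $\hat a_t$ for all large odd $t$. In particular, $m_{\hat\theta_t}\to m_{\theta^*}$ has probability zero.*

**Discussion.** The consistency theorem of [1] assumes that the loss is a sum of single-observation terms, and that exchanging a label has an effect bounded by a difference of values of $f$. The marginal likelihood is not such a sum, and exchanging labels also exchanges noise. Theorem 6.8 shows that the conclusion does not extend to this loss.

## 7 Numerical Examples

The experiments of [1] use $\nu=5/2$ and $M=2n$. We have $v_1=3/2$, $v_2\approx1.28$ and $v_3\approx1.18$ [17]. The table evaluates our formulas for i.i.d. queries and $\tau_M=\sigma$. No simulation is involved.

| $d$ | Threshold for $c$ | Inflation when $M=n$ | Inflation when $M=2n$ |
|---|---|---|---|
| 1 | $5$ | $10/7$ | $5/2$ |
| 2 | $5/2$ | about $2.05$ | order $n^{5/2}$ |
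| 3 | $5/3$ | about $3.4$ | order $n^{5/3}$ |

For RA-BO with $\rho=2$, the condition $\rho\,d\,v_d>5/2$ holds in every dimension, and Theorem 6.8 applies for $d\le4$.

## 8 Conclusion and Limitation

Nearest-neighbor relabeling multiplies the effective noise variance by $1+c$. The likelihood absorbs the excess into the kernel amplitude, which grows like $M^{2\nu/d}$ once $c$ exceeds $2\nu/d$.

**Limitation.** The exact limit and the correction are proved only under Assumptions 6.1 and 6.2. The smoothness is known and the lengthscales lie in a compact set. We do not analyze hyperpriors or the EXP3 schedule of [1], and we do not prove that the regret is linear. The results are asymptotic, so they are compatible with good performance on small budgets.

## Appendix A: Preliminaries

### A.1 Gaussian Processes

Dividing the labels by $\tau$, we may assume $\tau=1$, so that $S=(1+c)\sigma^2$. Define
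$$R=(I+K)^{-1},\qquad H=I-R,\qquad D=\operatorname{tr}H,\qquad \Phi=\log\det(I+K),\qquad q=(aM)^{d/p}.$$
Note that $q=M$ when $a=M^\kappa$. Replacing $a$ by $a/\tau_M^2$ changes $\hat a$ by a factor $1+o_P(1)$. We may therefore take $\hat\theta$ to minimize $\Phi_\theta+\tau_M^{-2}Y^\top R_\theta Y$.

Put $F_j=f(z_j)$, $\xi_j=\zeta_{\pi(z_j)}$ and $N_{jl}=\mathbf 1\{\pi(z_j)=\pi(z_l)\}$. Under Assumption 6.1, $\xi\sim\mathcal N(0,\sigma^2N)$ given $f$ and all locations. The operator norm $\|N\|$ is the largest number of synthetic points in one cell.

The RKHS norm is $\|g\|_\phi^2=(2\pi)^{-d}\int|\hat g|^2/\phi$. Let $u_Z(x)$ be the posterior variance after unit-noise observations at $Z$, and let $\ell_Z=u_Z/(1+u_Z)$. We use the standard identities
$$v^\top Hv=\max_g\Big\{2\sum_jv_jg(z_j)-\sum_jg(z_j)^2-\|g\|_\phi^2\Big\}, \tag{4}$$
$$1/u_Z(x)=\min\Big\{\|g\|_\phi^2+\sum_{z\in Z}g(z)^2:\ g(x)=1\Big\}. \tag{5}$$
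We also use these elementary facts.

- $H_{jj}=\ell_{Z\setminus z_j}(z_j)$, and deleting $z_j$ lowers $\Phi$ by $-\log R_{jj}$.
- Adding points increases $D$ and decreases $u_Z$.
- $\Phi$, $H$ and $D$ increase with $\phi$, and $D\le\Phi$.
- $a\,\partial_a\Phi=D$, and $\Phi$ is concave in $a$.

The constant $C$ may change from line to line.

### A.2 Cited Results

**Eigenvalues [18].** Let $\phi$ be continuous, even and positive, with $\phi(\omega)\sim m(\omega/|\omega|)|\omega|^{-p}$ for a continuous positive $m$. The eigenvalues of the corresponding integral operator on $L^2(\mathcal X)$ satisfy $\#\{i:\lambda_i>s\}\sim(2\pi)^{-d}|\{\phi>s\}|$ as $s\downarrow0$.

**Sampling inequality [19].** There is an integer $j_0$ with the following property. Cut a cube $Q$ of side $h$ into $j_0^d$ equal subcubes and choose a point $z_i$ in each. Then, for $g\in H^{p/2}(\mathbb R^d)$,
$$\sup_Qg^2\le C\sum_ig(z_i)^2+Ch^{2\nu}\int|\omega|^p|\hat g|^2 .$$
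This is the unit-cube inequality, rescaled. Suppose each subcube contains at least $n_0\ge1$ points of $Z$. Choosing in each the point with smallest $|g|$, and using (5), gives
$$\sup_Qu_Z\le C/n_0+Cah^{2\nu}. \tag{6}$$

**Efron–Stein inequality [20].** If $T$ is a function of independent variables and $T^{(j)}$ does not depend on the $j$th, then $\operatorname{Var}T\le\sum_j\mathbb E(T-T^{(j)})^2$.

**Geometric law of large numbers [21].** Rescale $n$ uniform points by $n^{1/d}$. Give each a bounded, translation-invariant score determined by the points within a fixed distance. The average score converges in probability to the expected score of a point added to a unit-intensity Poisson process.

**Unique maximizer [22, Lemma 2.6].** A continuous GP on $\mathcal X$ with $\operatorname{Var}(f(x)-f(x'))>0$ for $x\ne x'$ almost surely has a unique maximizer.

## Appendix B: Theoretical Derivations

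### B.1 Voronoi Cells and Proof of Proposition 6.6

Let $r(x)$ and $V(x)\le r(x)^d$ be the diameter and volume of the cell containing $x$. Put $W=1+\int_{\mathcal X}(Mr^d)^2$. Then $c_M=\int MV\le W$.

**Lemma B.1.** *Suppose at least $c_0M$ prescribed queries are i.i.d. uniform. However the others are chosen, $\mathbb EW\le C$, and $M\sup r^d\le\log^2M$ with probability tending to one.*

*Proof.* If $r(x)>s$, convexity gives a point $x'$ of the closed cell with $|x-x'|=s/2$. One of $x,x'$ is at distance at least $s/4$ from the cell's query, and hence from every query.

Cover $\mathcal X\cap\bar B(x,s/2)$ by a bounded number of fixed open balls of radius $s/8$ centered in $\mathcal X$. One of them contains no query. Thus $\Pr(r(x)>s)\le Ce^{-Ms^d/C}$, which bounds $\mathbb EW$. Covering all of $\mathcal X$ gives $\Pr(\sup r>s)\le Cs^{-d}e^{-Ms^d/C}$. ∎

*Proof of Proposition 6.6.* Take $M=n$. Intersect each cell with the ball of radius $Ln^{-1/d}$ about its query. This changes $n\sum V_i^2$ by at most $\int nV\mathbf 1\{nr^d>L^d\}\le W/L^d$. The squared, rescaled truncated volumes are bounded local scores, apart from a vanishing fraction near the boundary. Apply [21] and let $L\to\infty$. ∎

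Fix $W_0$, and call a design *regular* if $W\le W_0$ and $M\sup r^d\le\log^2M$. Taking $W_0$ large makes the limiting probability of irregularity arbitrarily small.

In B.2–B.5 we condition on a regular design, fix $\Lambda$ and $a_0>0$, and write $\phi=a\phi_1$. All bounds are uniform over regular designs and over $a\ge a_0$ in the stated ranges.

### B.2 Spectral Estimates

Let $m_1$ be the tail coefficient of $\phi_1$, and put $A=J\int_{\mathbb S}m_1^{d/p}$ and $\alpha=\min(\nu,1)/d$.

**Lemma B.2.** *We have $\mathbb E\Phi\le(1+\kappa+o(1))Aq$. If $q\le M$, then*
$$\mathbb ED\ge\big(1-o(1)-C(q/M)^\alpha\big)Aq,\qquad \mathbb E\operatorname{tr}(HN)\ge\big(1+c_M-o(1)-C(q/M)^\alpha\big)Aq .$$
*For fixed $a$, $\mathbb E\Phi\sim(1+\kappa)Aq$. These statements hold for any $\phi_1$ satisfying the hypotheses of the eigenvalue result in A.2.*

*Proof.* Polar coordinates, and an integration by parts for the second formula, give
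$$(2\pi)^{-d}\int\frac{M\phi}{1+M\phi}\sim Aq,\qquad (2\pi)^{-d}\int\log(1+M\phi)\sim(1+\kappa)Aq .$$
In the RKHS, $\Phi=\log\det(I+\sum_jk_{z_j}\otimes k_{z_j})$. Jensen's inequality gives $\mathbb E\Phi\le\sum_i\log(1+aM\lambda_i)$, where the $\lambda_i$ belong to $\phi_1$. The first claim follows from [18].

Let $\Gamma$ have Fourier transform $\phi/(1+M\phi)$, and put $\gamma=\Gamma(0)\sim Aq/M$ and $\boldsymbol\Gamma=[\Gamma(z_j-z_l)]$. The function $g=\sum_jv_j\Gamma(\cdot-z_j)$ satisfies
$$\|g\|_\phi^2+M\int_{\mathbb R^d}g^2=v^\top\boldsymbol\Gamma v .$$
Using it in (4) shows that $H\succeq\boldsymbol\Gamma-\mathcal E$, where
$$\mathcal E_{jl}=\sum_{i=1}^M\Big[\Gamma(z_i-z_j)\Gamma(z_i-z_l)-\int_{\mathcal X}\Gamma(x-z_j)\Gamma(x-z_l)\,dx\Big].$$
Given $z_j,z_l$, the terms with $i\notin\{j,l\}$ have mean zero. Since $|\Gamma|\le\gamma$, the others total at most $4\gamma^2$. Hence $\mathbb ED\ge M(\gamma-4\gamma^2)$. Because $N\succeq0$, also
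$$\mathbb E\operatorname{tr}(HN)\ge M(\gamma-4\gamma^2)+M(M-1)\iint_{\pi(x)=\pi(x')}\big(\Gamma(x-x')-4\gamma^2\big)\,dx\,dx'.$$
From $1-\cos s\le2|s|^{\alpha d}$ and $\alpha d<2\nu$,
$$\gamma-\Gamma(x)\le\frac CM\int(|\omega||x|)^{\alpha d}\min(1,aM|\omega|^{-p})\,d\omega\le C\gamma\,(q|x|^d)^\alpha .$$
Since $\int MV(qr^d)^\alpha\le W(q/M)^\alpha$, both lower bounds follow.

Finally, apply Fatou's lemma to $\mathbb E\Phi=\int_0^a\mathbb ED_{a'}\,da'/a'$ after dividing by $M^{d/p}$. This gives the matching lower bound on $\mathbb E\Phi$ for fixed $a$. ∎

Since $D$ increases with $a$, it follows that for large $M$ and all $a\ge a_0$,
$$\mathbb ED\ge C^{-1}\min(q,M). \tag{7}$$

### B.3 The Cost of a Degree of Freedom

The next two lemmas place no upper bound on $a$.

**Lemma B.3.** $\mathbb E\Phi\ge(1+\kappa-o(1))\,\mathbb ED$.

*Proof.* First use a Poisson process of intensity $M$ on $\mathbb R^d$. For a box $B$, let $\psi(B)$ be the expected value of $\Phi$ for the points in $B$.

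Log determinants of principal submatrices are submodular. By stationarity, as a function of one side length, $\psi$ therefore satisfies $\psi(s)+\psi(s+2h)\le2\psi(s+h)$. It is nondecreasing and vanishes at zero, so it is concave and $\psi(s)/s$ is nonincreasing. Applying this to each side shows that $L^{-d}\psi(L\mathcal X)$ is nonincreasing in $L$.

Let $P(\mu,L)$ be the expected value of $\Phi$ for intensity $\mu$ on $\mathcal X$ and kernel $k(L\,\cdot)$. Then $\psi(L\mathcal X)=P(ML^d,L)$. Differentiating at $L=1$ gives
$$P\ge M\partial_\mu P+d^{-1}\,\mathbb E\operatorname{tr}(R\dot K), \tag{8}$$
where the dot denotes $\partial_L$. The spectral density of $k(L\,\cdot)$ is $L^{-d}\phi(\omega/L)$, so
$$\dot K=2\nu K-p\tilde K,$$
where $\tilde K$ has spectral density $\phi/(1+|\Lambda\omega|^2)$. The differentiation is justified because $\Phi$ and its $L$-derivative are locally bounded by a constant times the number of points.

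Differentiating the Poisson weights and using exchangeability gives
$$M\partial_\mu P=\mathbb E\sum_j(-\log R_{jj})\ge\mathbb E\sum_j(1-R_{jj})=\mathbb ED .$$

It remains to control $\tilde K$. On $\mathcal X$, its RKHS is $H^{p/2+1}(\mathcal X)$. The inclusion $\iota$ into the RKHS $H^{p/2}(\mathcal X)$ of $k$ is a compact contraction, and its singular values do not depend on $a$. Let $U$ be evaluation at the points. Then $K=UU^*$ and $\tilde K=U\iota\iota^*U^*$. Since $0\preceq U^*RU\preceq I$ and $\operatorname{tr}(U^*RU)=D$,
$$\operatorname{tr}(R\tilde K)\le\varepsilon D+\#\{\text{eigenvalues of }\iota\iota^*\text{ above }\varepsilon\}.$$
Thus (8) gives $P\ge(1+\kappa)(1-\varepsilon)\mathbb ED-C_\varepsilon$ for the Poisson sample.

To return to $M$ points, let $\bar\Phi_j$ and $\bar D_j$ be the expectations for $j$ uniform points. Posterior variances decrease as points are added, so $\bar\Phi_j$ is concave in $j$ and $\bar D_j/j$ is nonincreasing. The first fact gives $P\le\bar\Phi_M$. The second, with monotonicity of $\bar D_j$, gives $\bar D_j\ge\min(1,j/M)\bar D_M$. The Poisson mean of $D$ is therefore at least $(1-M^{-1/2})\bar D_M$. By (7), $C_\varepsilon=o(\bar D_M)$, and $\varepsilon$ is arbitrary. ∎

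### B.4 The Gain from Shared Noise

**Lemma B.4.** $\mathbb E\operatorname{tr}(HN)\le(1+c_M+o(1))\,\mathbb ED$.

*Proof.* Let $Z'$ consist of $M-2$ uniform points, and put $w(x)=\mathbb E\ell_{Z'}(x)$. Since $H\succeq0$, we have $H_{jl}\le(H_{jj}+H_{ll})/2$. Deleting $z_l$ for $l\ne j$ can only increase $H_{jj}$. Therefore
$$\mathbb E\operatorname{tr}(HN)\le\mathbb ED+(M-1)\int MVw,\qquad (M-1)\int w=\bar D_{M-1}\le\mathbb ED. \tag{9}$$
We show that $w$ is nearly constant away from the boundary, and of at most the same order near it.

*A global bound.* Apply (6) on a cube in $\mathcal X$ of side $q^{-1/d}$ containing $x$. If $n_i$ are the subcube counts, then
$$\ell_{Z'}(x)\le C\sum_i(1+n_i)^{-1}+Cq/M .$$
The $n_i$ are binomial, so $\mathbb E(1+n_i)^{-1}\le Cq/M$. With $w\le1$ and (7), this gives $\sup w\le C\,\mathbb ED/M$.

*A cutoff inequality.* Fix $\varepsilon,\delta>0$ and let $Q_x=x+[-\delta,\delta]^d$. Take a smooth $\chi$ supported in $Q_x$, with $0\le\chi\le1$ and $\chi(x)=1$. We claim that
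$$\|\chi g\|_{\phi_1}^2\le(1+\varepsilon)\|g\|_{\phi_1}^2+C'\int_{Q_x}g^2 . \tag{10}$$
Here $C'$ may depend on $\varepsilon$ and $\delta$. By translation, it does not depend on $x$.

Let $\mathcal J$ be the Fourier multiplier $\phi_1^{-1/2}$. Up to a constant, $\mathcal J\chi\mathcal J^{-1}-\chi$ has Fourier kernel
$$\hat\chi(\omega-\omega')\Big(\sqrt{\phi_1(\omega')/\phi_1(\omega)}-1\Big).$$
This is bounded by $(1+|\omega'|)^{-1}$ times a rapidly decreasing function of $\omega-\omega'$. The part with $|\omega'|\le L$ is Hilbert–Schmidt, and the rest has norm $O(1/L)$. So the operator is compact on $L^2$.

If (10) failed, there would be unit vectors $g_i$ with $\int_{Q_x}g_i^2\to0$ and $\|\chi g_i\|_{\phi_1}^2>1+\varepsilon$. Pass to a weak limit $g$, which vanishes on $Q_x$. Then $g_i-g$ is weakly null, its norm has limit at most one, and $\chi(g_i-g)=\chi g_i$. Compactness gives $\limsup\|\chi g_i\|_{\phi_1}\le1$, a contradiction.

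*The interior.* Suppose $Q_x\subset\mathcal X$. By stationarity, $w^\circ=\mathbb E\ell_{Z'\cap Q_x}(x)$ does not depend on $x$, and $w(x)\le w^\circ$. For the converse, note that for all $g$,
$$\int_{Q_x}g^2\le\frac1{M-2}\sum_{z\in Z'\cap Q_x}g(z)^2+\Delta\|g\|_{\phi_1}^2 .$$
Here $\Delta$ is the Hilbert–Schmidt norm of the centered average of the operators $\mathbf 1_{Q_x}(z)\,k_z\otimes k_z$ at amplitude one. In particular, $\mathbb E\Delta^2\le C/M$.

Take the minimizer $g$ in (5) for $Z'\cap Q_x$, and use $\chi g$ as a competitor for $Z'$. Since $\|g\|_\phi^2=\|g\|_{\phi_1}^2/a$, inequality (10) gives
$$u_{Z'\cap Q_x}(x)\le\Big(1+\varepsilon+C'\Delta+\frac{C'}{a(M-2)}\Big)u_{Z'}(x).$$
By Chebyshev's inequality and $\ell\le1$, we get $w^\circ\le(1+3\varepsilon)w(x)+O(1/M)$. Averaging over the interior gives
$$w^\circ\le(1+3\varepsilon)(1-2\delta)^{-d}\int w+O(1/M).$$

The boundary strip has volume at most $2d\delta$. By Cauchy–Schwarz and the global bound,
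$$\int MVw\le c_Mw^\circ+C\sqrt{\delta W_0}\;\mathbb ED/M .$$
Insert these bounds in (9). Let $M\to\infty$ using (7), and then let $\varepsilon,\delta\to0$. ∎

### B.5 Concentration

**Lemma B.5.** *For $a_0\le a\le M^{\kappa+1}$,*
$$\operatorname{Var}\Phi\le C\log M\;\mathbb E\Phi,\qquad \operatorname{Var}(\xi^\top H\xi)\le C\log^6M\;\mathbb ED .$$
*For each such $a$, $|F^\top R\xi|\le\log^3M\,(F^\top RF)^{1/2}$ with probability $1-O(1/M)$. Also, $\|\xi\|^2/M\to\sigma^2$ in probability.*

*Proof.* The decrements $-\log R_{jj}$ lie in $[0,\log(1+k(0))]$. By Hadamard's inequality they sum to at most $\Phi$. Efron–Stein gives the first bound, for any $\phi_1$ allowed in Lemma B.2.

Regularity and a binomial tail bound give $\Pr(\|N\|>\log^3M)=O(M^{-4})$. Deleting $z_j$ and padding with zeros lowers $H$ by $e_je_j^\top-vv^\top$, where $v=Re_j/\sqrt{R_{jj}}$. We have $\|v\|\le1$ and
$$\|v-e_j\|^2\le2-2\sqrt{R_{jj}}\le2H_{jj}.$$
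The squared change in $\operatorname{tr}(HN)$ is thus at most $8\|N\|^2H_{jj}$. Efron–Stein gives $\operatorname{Var}\operatorname{tr}(HN)\le8\,\mathbb E[\|N\|^2D]$.

Given the locations, $\xi^\top H\xi$ has mean $\sigma^2\operatorname{tr}(HN)$ and variance at most $2\sigma^4\|N\|^2D$. This proves the second bound.

Given $f$ as well, $F^\top R\xi$ is centered Gaussian with variance at most $\sigma^2\|N\|F^\top RF$. Finally, $\|\xi\|^2$ has conditional mean $M\sigma^2$ and conditional variance at most $2\sigma^4\|N\|M$. ∎

### B.6 The Threshold under Perturbation and Proof of Theorem 6.3

At a given amplitude, all admissible spectral densities agree up to a constant factor. For $a\ge a_0$ we therefore have $K_\theta\succeq C^{-1}K_{\theta^*}$. Since $F\sim\mathcal N(0,K_{\theta^*})$ given the synthetic points, Lemma B.2 yields
$$\sup_{a\ge a_0,\,\Lambda}F^\top R_\theta F\le F^\top(I+C^{-1}K_{\theta^*})^{-1}F=O_P(M^{d/p}). \tag{11}$$

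**Proposition B.6.** *Let $\xi$ come from a design satisfying Assumption 6.1. Let $Y=F+\xi+b$, where $b$ is any random vector with $\|b\|^2=O_P(M)$. Then $\hat a=O_P(M^\kappa)$, and:*

1. *If $S<1+\kappa$, then $(\hat aM)^{d/p}=O_P(M^{d/p}+\|b\|^2)$.*
2. *If $S>1+\kappa$, then for every $\delta>0$ there is $\varepsilon>0$ with $\limsup\Pr(\|b\|^2\le\varepsilon M,\ \hat a\le\varepsilon M^\kappa)\le\delta$.*

*Proof.* Comparison with $a=0$ gives $\Phi_{\hat\theta}\le\tau_M^{-2}\|Y\|^2=O_P(M)$. Integrating (7) against $da/a$ shows that $\mathbb E\Phi\ge C^{-1}M\log L$ at $(LM^\kappa,\Lambda^*)$. Concentration, monotonicity and comparability of the spectral densities give $\hat a=O_P(M^\kappa)$.

*Part 1.* The estimator minimizes $\mathcal L_0=\Phi+\tau_M^{-2}G$, where
$$G=Y^\top RY-\|\xi+b\|^2=F^\top RF+2F^\top R(\xi+b)-(\xi+b)^\top H(\xi+b). \tag{12}$$
Fix a small $\varepsilon>0$. Choose a grid of $O(\log M)$ parameters, using a fixed finite set of matrices $\Lambda$, such that every $\theta$ with $1\le a\le M^\kappa\log M$ has a grid point $\theta'$ with
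$$(1-\varepsilon)\phi_{\theta'}\le\phi_\theta\le\phi_{\theta'}.$$
Then $\Phi_\theta\ge(1-\varepsilon)\Phi_{\theta'}$ and $G_\theta\ge G_{\theta'}$.

By (7), $\mathbb ED_{\theta'}\ge C^{-1}M^{d/p}$. Lemmas B.3–B.5, Chebyshev's inequality and a union bound therefore show that, with probability tending to one, every grid point satisfies
$$\Phi_{\theta'}\ge(1+\kappa-\varepsilon)\mathbb ED_{\theta'},\qquad \xi^\top H_{\theta'}\xi\le(S+\varepsilon)\mathbb ED_{\theta'},$$
together with the bound on $F^\top R_{\theta'}\xi$. Completing the square, the first two terms of (12) total at least $-(\log^3M+\|b\|)^2$. The last is at least $-(1+\varepsilon)\xi^\top H\xi-(1+1/\varepsilon)\|b\|^2$.

Since $S<1+\kappa$, a small enough $\varepsilon$ gives, throughout this range of $\theta$,
$$\mathcal L_0(\theta)\ge C^{-1}\min(q,M)-C\|b\|^2-C\log^6M .$$
On the other hand, (11) and Lemmas B.2 and B.5 give $\mathcal L_0(\theta^*)\le O_P(M^{d/p})+C\|b\|^2$. Comparing the two, and using $\hat a=O_P(M^\kappa)$, proves Part 1. The case $\hat a<1$ is immediate.

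*Part 2.* Choose $W_0$ so that irregular designs have limiting probability at most $\delta$. The estimator also minimizes
$$\mathcal L_1=\Phi+\tau_M^{-2}(Y^\top RY-\|\xi\|^2).$$
For fixed $\eta\in(0,1)$, let $\theta_\eta$ have matrix $\Lambda^*$ and $q=\eta M$. On the event $\|b\|^2\le\varepsilon M$, with $\varepsilon<1$, Cauchy–Schwarz and (11) give
$$\big|Y^\top R_{\theta_\eta}Y-\|\xi\|^2+\xi^\top H_{\theta_\eta}\xi\big|\le C\sqrt\varepsilon M+o_P(M).$$
Lemmas B.2 and B.5 now give
$$\mathcal L_1(\theta_\eta)/M\le-(S-1-\kappa-C\eta^\alpha)A\eta+C\sqrt\varepsilon+o_P(1).$$
Fix $\eta$ so that the bracket is positive. For all $\theta$ with $\phi_\theta\le\phi_{\theta_{\eta'}}$, monotonicity and Lemmas B.2, B.4 and B.5 give
$$\mathcal L_1(\theta)/M\ge-C\eta'-C\sqrt\varepsilon-o_P(1).$$
If $\eta'$ and $\varepsilon$ are small, no such $\theta$ is a minimizer. Hence $\hat a\ge C^{-1}\eta'^{\,1+\kappa}M^\kappa$. Decreasing $\varepsilon$ if necessary completes the proof. ∎

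*Proof of Theorem 6.3.* Here $b_j=f(x_{\pi(z_j)})-f(z_j)$. Matérn paths are almost surely Hölder of every order below $\min(\nu,1)$. By Lemma B.1,
$$\|b\|^2=O_P(M^{1-2\alpha'})\quad\text{for every }\alpha'<\alpha. \tag{13}$$
In particular $\|b\|^2=o_P(M)$, and Proposition B.6 gives both claims. ∎

### B.7 Proof of Theorem 6.4 and Corollary 6.5

Assumption 6.2 is equivalent to $1-2\alpha<d/p$. So (13) gives $\|b\|^2=o_P(M^{d/p})$. Write $m=m_\theta$ and $m_*=m_{\theta^*}$.

*Pointwise limits.* Fix $\theta$ with $a>0$. Lemmas B.2 and B.3 give $\mathbb ED\sim Aq$. Lemmas B.2, B.4 and B.5 then give, in probability,
$$M^{-d/p}\Phi\to(1+\kappa)J\int m^{d/p},\qquad M^{-d/p}\xi^\top H\xi\to SJ\int m^{d/p}.$$
For small $|s|$, the same limit for $\Phi$, applied to $\phi_\theta+s\phi_{\theta^*}$, reads
$$M^{-d/p}\log\det(I+K_\theta+sK_{\theta^*})\to(1+\kappa)J\int(m+sm_*)^{d/p}.$$
The left side is concave in $s$ and the limit is differentiable. So the derivatives at zero converge:
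$$M^{-d/p}\operatorname{tr}(R_\theta K_{\theta^*})\to J\int m^{d/p-1}m_* .$$
Given the synthetic points, this trace is the mean of $F^\top R_\theta F$. The variance is at most a constant times the mean, since $K_{\theta^*}\preceq CK_\theta$. The remaining terms of (12) are $o_P(M^{d/p})$, by Lemma B.5 and Cauchy–Schwarz. Therefore
$$M^{-d/p}G_\theta\to J\int m^{d/p}(m_*/m-S),\qquad M^{-d/p}\mathcal L_0(\theta)\to\Psi(\theta). \tag{14}$$

*Uniformity.* Both $\Phi$ and $G$ are monotone in $\phi$, and their limits are continuous. Nearby parameters have spectral densities within factors $1\pm\varepsilon$. A finite cover shows that (14) is uniform for $a$ in compact subsets of $(0,\infty)$.

*Small amplitudes.* For $a\le a_0$, we have $\mathcal L_0(a,\Lambda)\ge\tau_M^{-2}G_{(a_0,\Lambda)}$. The first limit in (14) tends to $+\infty$ as $a_0\downarrow0$, uniformly in $\Lambda$. Hence $1/\hat a=O_P(1)$.

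*Minimization.* If $S<1+\kappa$, Proposition B.6 gives $\hat a=O_P(1)$. The integrand in (3) has the unique minimizer
$$m=\frac{\kappa\,m_*}{1+\kappa-S}.$$
This function belongs to the model, since it is obtained by rescaling $a^*$. Uniform convergence and compactness give the stated limit.

If $S\ge1+\kappa$, then $\Psi$ is strictly decreasing in $a$. Its minimum over $a_0\le a\le a_1$ exceeds its value at some fixed parameter with a larger amplitude. Thus $\Pr(a_0\le\hat a\le a_1)\to0$, and $\hat a\to\infty$ in probability.

For Corollary 6.5, Part 1 is the case $S=1+c$ together with (2), and Part 2 is the case $S=1$. In Part 3, a joint minimizer also minimizes (1) at its own noise estimate. If that estimate is consistent, then $S=1+c>1$. ∎

### B.8 Proof of Theorem 6.7

Let $\pi^0$ be the nearest-neighbor map of the odd-step queries alone, and put $\xi_j=\zeta_{\pi^0(z_j)}$. By Proposition 6.6, that design satisfies Assumption 6.1 with $c=2\rho v_d$. Thus $S-1-\kappa$ has the sign of $\rho\,d\,v_d-\nu$.

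Let $\pi$, $V_s$ and $r$ refer to the full design. Let $\mathcal A$ be the union of the cells of its even-step queries. Outside $\mathcal A$ we have $\pi=\pi^0$. So $Y=F+\xi+b$, where $b_j=b(z_j)$ and
$$b(x)=f(x_{\pi(x)})-f(x)+(\zeta_{\pi(x)}-\zeta_{\pi^0(x)})\mathbf 1_{\mathcal A}(x).$$
Lemma B.1 applies to the full design and gives $\sum_sV_s^2=O_P(1/t)$. Consequently,
$$\int\zeta_{\pi(x)}^4\,dx\le\Big(\sum_sV_s^2\Big)^{1/2}\Big(\sum_s\zeta_s^8\Big)^{1/2}=O_P(1),$$
and the same holds for $\pi^0$. Cauchy–Schwarz, followed by Markov's inequality over the fresh synthetic points, yields
$$\|b\|^2/M\le o_P(1)+O_P(1)\,|\mathcal A|^{1/2}.$$

Let $x^*$ be the unique maximizer of $f$. For small $\eta>0$, the gap $g_\eta=f(x^*)-\sup_{|x-x^*|\ge\eta}f(x)$ is almost surely positive. At most $\mathrm{Reg}_t/g_\eta$ even-step queries lie outside $B(x^*,\eta)$. Hence
$$|\mathcal A|\le(2\eta+2\sup r)^d+\Big(\frac{\mathrm{Reg}_t}{g_\eta}\sum_sV_s^2\Big)^{1/2}.$$
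Given $\delta,\varepsilon'>0$, choose $\eta$ small and then $\varepsilon$ small. The last two displays give
$$\limsup\Pr\big(\mathrm{Reg}_t\le\varepsilon t,\ \|b\|^2>\varepsilon'M\big)\le\delta .$$
Parts 1 and 2 now follow from Proposition B.6.

For Part 3, put $h=t^{-1/d}/4$. At least half of $\mathcal X$ is farther than $h$ from every query. At such a point, use in (5) a smooth bump of height one and radius $h$. It vanishes at every query, and its squared norm is at most $Ch^{-2\nu}/\hat a_t\le C/\varepsilon$. ∎

### B.9 Proof of Theorem 6.8

Here $\sigma=\tau=1$. Fix $0<a_0\le a^*\le a_1$ and $t_0$. Let $\Omega_0$ be the event that $\hat a_t\in[a_0,a_1]$ for all odd $t\ge t_0$. By a countable union, it suffices to prove $\Pr(\Omega_0)=0$. Suprema over $\theta$ below are restricted to this range of amplitudes.

Write $\mu_{\theta,t}$ and $\sigma_{\theta,t}^2$ for the posterior mean and variance given the real data. Partition $\mathcal X$ into cubes of side comparable to $t^{-1/p}$. By a Chernoff bound, every subcube in (6) contains at least $C^{-1}t^{d/p}$ random queries, except with probability $O(1/t)$. Therefore
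$$\mathbb E\sup_{\theta,x}\sigma_{\theta,t}^2(x)\le Ct^{-2\nu/p}. \tag{15}$$

The true posterior mean $\mu_t^*=\mu_{\theta^*,t}$ is an RKHS-valued martingale. By the rank-one update formula, the squared norm of its $s$th increment has conditional expectation at most $\sigma^2_{\theta^*,s-1}(x_s)$. So (15) gives $\mathbb E\|\mu_t^*\|_{\phi_{\theta^*}}^2\le Ct^{d/p}$. Also, $\|\mu_t^*-f\|_\infty\to0$ almost surely, by martingale convergence in $C(\mathcal X)$ and (15).

Put $e=\mu_{\theta,t}-\mu_t^*$. Subtracting the two ridge-regression normal equations and testing against $e$ gives
$$\|e\|_{\phi_\theta}^2+\sum_{s\le t}e(x_s)^2=\langle\mu_t^*,e\rangle_{\phi_{\theta^*}}-\langle\mu_t^*,e\rangle_{\phi_\theta}\le C\|\mu_t^*\|_{\phi_{\theta^*}}\|e\|_{\phi_\theta}.$$
By (5), uniformly in $\theta$ and $x$,
$$|e(x)|\le C\sigma_{\theta,t}(x)\|\mu_t^*\|_{\phi_{\theta^*}}=O_P\big(t^{(d/2-\nu)/p}\big)=o_P(1).$$
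With (15) and $\beta_t=O(\log t)$, the acquisition function converges to $f$ in probability, uniformly in $\theta$ and $x$.

On $\Omega_0$, the regret of an even step therefore tends to zero in probability. It is bounded by the integrable variable $2\|f\|_\infty$, so $\mathbb E[\mathrm{Reg}_t\mathbf 1_{\Omega_0}]=o(t)$. On the same event, $\hat a_t\le a_1$ for all large odd $t$. Part 2 of Theorem 6.7 now gives $\Pr(\Omega_0)\le\delta$ for every $\delta>0$. ∎
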